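# THE WORST-CASE GAIN FROM PRESCRIBED PRE-ITERATIONS IN RESTARTED GMRES FOR SECTORIAL MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study restarted GMRES for a real system $(I-T)x=b$ in exact arithmetic. The $i$th cycle has $k_i\le k$ steps and is preceded by $m_i$ successive approximations (pre-iterations), all these numbers being prescribed in advance. We assume that $\|2T-I\|\le1$ and that the numerical range of $I-T$ lies in the sector $|\arg z|\le\theta<\pi/2$ and in the half-plane $\operatorname{Re}z\ge1/\kappa$. The matrix need not be normal or diagonalizable. For fixed $k$ and $\theta$ we count the matrix-vector products needed, in the worst case, to halve the residual. If the $m_i$ are bounded, this number is of order $\kappa$. We give one sequence $m_i$, independent of the matrix and with mean less than $7/6$, for which it is at most $C\kappa\exp(-c\sqrt{\ln\kappa})$. We also prove that, apart from the constants, no prescribed schedule does better.

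*Keywords:* GMRES, restarts, successive approximations, pre-iterations, numerical range, worst-case complexity

*MSC 2020:* 65F10, 65Y20

## 1. INTRODUCTION

The GMRES method [S-S 86] is usually restarted in order to limit its storage. Zítko [Zi 98] proposed to precede it by $m$ successive approximations $y_{l+1}=Ty_l+b$. He estimated the error after $k$ GMRES steps for $m\to\infty$ in terms of the Jordan form of $T$. His experiments with a convection-diffusion equation showed that pre-iterations also help the restarted method. He chose their number experimentally and left the analysis of restarts aside. We ask how much pre-iterations can gain when the storage is fixed and the system becomes ill-conditioned, and how they should be distributed among the cycles.

The known estimates concern fixed parameters. For diagonalizable $T$, Sidi [Si 86] found the asymptotics in $m$, and Sidi and Shapira [Si-Sh 98] gave bounds for finite $m$ and $k$. The restarted method with $m=k=1$ is analysed in [K-D-S] for symmetric and skew-symmetric $T$. A related scheme is the alternating Anderson–Richardson method [S-P-P 19]. Experiments show that it can pay to vary the restart length [B-J-K 09], or to insert short steps into steepest descent [G-S 16]. For general nonnormal matrices, however, we know of no proof that such devices improve the order of dependence on the condition number while the restart length stays bounded.

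We settle this question for schedules $(m_i,k_i)$ prescribed in advance, with $k_i\le k$, and for the sectorial matrices of Assumption 1 below. Let $W$ be the number of matrix-vector products which suffices to halve the residual for every system of this class, of any order. For fixed $k$ and $\theta$ and for large $\kappa$ we prove the following.

1. If the $m_i$ are bounded, in particular if they are constant or periodic, then $W$ is of order $\kappa$.
2. Let $2^{\nu(i)}$ be the largest power of two dividing $i$, and put
$$m_i=\big\lceil 2^{\nu(i)}/(\nu(i)+1)^2\big\rceil. \tag{1.1}$$
Then $W\le C\kappa\exp(-c\sqrt{\ln\kappa})$.
3. Every prescribed schedule, even one tuned to $\kappa$, has $W\ge\kappa\exp(-C\sqrt{\ln\kappa})$, however small $\theta>0$ is.

Thus the best gain exceeds every power of $\ln\kappa$ and falls short of every power of $\kappa$. The method (1.1) carries nothing but the current approximation and a counter across a restart, and it never increases the residual norm.

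A schedule governed by $\nu(i)$ also occurs in the silver step sizes for gradient descent [A-P 25]. There the long steps are prescribed, whereas here GMRES has to be forced to take them. Matrices with prescribed GMRES behaviour were constructed in [G-P-S 96] and, for restarts, in [V-L 11]. Those constructions do not control the numerical range, so the third statement needs a different one.

In Section 2 we attach to each step a weight which measures its progress. In Section 3 we show when a cycle must have a large weight. Section 4 contains the upper estimate and Section 5 the lower estimate. Section 6 discusses their scope.

## 2. AUXILIARY CONSIDERATIONS

We consider the system $Ax=b$, where $A=I-T$ is a real $n\times n$ matrix. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean scalar product and norm, and $h(z)=\operatorname{Re}\langle Az,z\rangle$. All arithmetic is exact.

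**Assumption 1.** Let $\kappa\ge1$ and $0<\theta<\pi/2$, and let for all $z\in\mathbb C^n$
$$h(z)\ge\|z\|^2/\kappa,\qquad |\operatorname{Im}\langle Az,z\rangle|\le h(z)\tan\theta,\qquad \|Az\|^2\le h(z).$$

The last inequality is equivalent to $\|2T-I\|\le1$. It can be arranged by damping (see Section 6).

**Algorithm 2.1.**

1) Choose $x_0$ and a *schedule* of integers $m_i\ge0$, $k_i\ge1$.
2) For $i=1,2,\dots$ carry out the $i$th *round*: starting from $x_{i-1}$, perform $m_i$ pre-iterations $y\mapsto Ty+b$, and then one *cycle* of $k_i$ GMRES steps. Denote the result by $x_i$.

End of Algorithm 2.1.

We put $r_i=b-Ax_i$, so that the $i$th cycle starts from the residual $s_i=T^{m_i}r_{i-1}$. The round is counted as $m_i+k_i$ products.

Let $\chi=\cos\theta$ and let $H$ be the symmetric part of $A$. Then $A=H^{1/2}(I+\Sigma)H^{1/2}$, where $\Sigma$ is skew-symmetric and $\|\Sigma\|\le\tan\theta$. Hence
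$$|\langle Ay,z\rangle|^2\le\chi^{-2}h(y)h(z). \tag{2.1}$$
Assumption 1 also gives $\|A\|\le1$ and $\|Tz\|^2\le(1-1/\kappa)\|z\|^2$. Every point $\lambda$ of the numerical range $\mathcal W(A)$ satisfies $|\lambda|^2\le\operatorname{Re}\lambda$ and $\operatorname{Re}\lambda\ge\chi|\lambda|$, so that
$$|1-\lambda|\le e^{-\chi|\lambda|/2}. \tag{2.2}$$

From now on a *step* means either one pre-iteration or one whole cycle. A step transforms a residual $r$ into $r'=p(A)r$, where $p$ is a real polynomial with $p(0)=1$. We call $\ell=-p'(0)$ the *weight* of the step. A pre-iteration has weight 1.

**Lemma 2.1.** *Let Assumption 1 hold and let $r'\ne0$. Then*
$$\|r\|^2\ge(1+\ell/\kappa)\|r'\|^2, \tag{2.3}$$
*and for $\lambda\in\mathcal W(A)$*
$$|p(\lambda)|\le e^{\ell|\lambda|/\chi}\quad\text{always},\qquad |p(\lambda)|\le e^{-\chi\ell|\lambda|/2}\quad\text{if }\ell|\lambda|\le\chi^3. \tag{2.4}$$
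*For a cycle of $k$ GMRES steps we have $\ell\ge k$ and $\ell\ge h(r)/\|Ar\|^2$.*

Proof. For a pre-iteration the assertions follow from the inequalities above. For a cycle we use the description of $p$ by harmonic Ritz values (cf. [G-R 99]).

Since $r'\neq0$, the space $V=\operatorname{span}\{Ar,\dots,A^kr\}$ has dimension $k$. Let $\Pi$ be the orthogonal projection onto $V$, and put $B=\Pi A^{-1}|_V$ and $u=\Pi r=r-r'$. For $v=Az$ in the complexification of $V$ we have $\langle Bv,v\rangle=\langle z,Az\rangle$. Thus $\mathcal W(B)$ lies in the sector and in the half-plane $\operatorname{Re}z\ge1$.

We have $A^jr=B^{-j}u$ for $1\le j\le k$, and $p(B^{-1})u=\Pi r'=0$. As $u$ is a cyclic vector of $B^{-1}$, it follows that
$$p(z)=\prod_{j=1}^k(1-\alpha_jz),$$
where the $\alpha_j$ are the eigenvalues of $B$. Therefore $\ell=\operatorname{tr}B\ge k$ and $\sum|\alpha_j|\le\ell/\chi$. The inequalities $|1-w|\le e^{|w|}$ and $|1-w|\le\exp(-\operatorname{Re}w+|w|^2/2)$ now give (2.4).

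The symmetric part of $B$ is positive definite and has trace $\ell$. Hence $h(z)\le\ell\|Az\|^2$ whenever $Az\in V$. The choice $z=r$ gives the last assertion. For $z=A^{-1}u$ we have $z-\ell r'\in V$, and $r'$ is orthogonal to $V$. So
$$\ell\|u\|^2\ge h(z)\ge\ell^2\|r'\|^2/\kappa .$$
Since $\|r\|^2=\|r'\|^2+\|u\|^2$, we obtain (2.3). $\square$

By (2.3), *consecutive steps of total weight at least $3\kappa$ halve the residual norm.* In particular, $\lceil3\kappa\rceil$ products suffice for every schedule.

**Lemma 2.2.** *Let Assumption 1 hold. A cycle which starts from $r$ and does not solve the system has, for every integer $q\ge1$, the weight*
$$\ell\ge\chi^{q+1}\left(\frac{\|r\|}{\kappa\|A^qr\|}\right)^{1/q}.$$

Proof. By (2.1), $\|Az\|^4\le\chi^{-2}h(z)h(Az)$. Consequently
$$\frac{\|Az\|}{\|z\|}\le\frac{\|Az\|^2}{h(z)}\le\chi^{-2}\frac{\|A^2z\|}{\|Az\|}.$$
Together with Lemma 2.1 this gives $1/\ell\le\chi^{-2j}\|A^{j+1}r\|/\|A^jr\|$ for all $j\ge1$. We multiply these inequalities for $j=1,\dots,q$ and use $\|A\|\le1$ and $\|Ar\|\ge\|r\|/\kappa$. $\square$

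## 3. THE WEIGHT OF A CYCLE AFTER PRE-ITERATIONS

A long run of light steps damps the middle frequencies of the residual, and subsequent pre-iterations remove the high ones. The next cycle must then be heavy. For a nonnormal matrix there is a difficulty: the polynomial of the run may be exponentially large on a part of $\mathcal W(A)$, although the residual does not grow. We remove that part by a filter which decays faster than any exponential in the sector.

We use the theorem of Crouzeix and Palencia [C-P 17]: if $f$ is holomorphic near $\mathcal W(A)$, then
$$\|f(A)\|\le(1+\sqrt2)\max_{\mathcal W(A)}|f|.$$

Fix $\beta>1$ with $\beta\theta<\pi/2$, and put
$$\eta=\frac{\chi^2}8,\qquad \gamma=\frac{2\beta}{\beta-1},\qquad c_0=\chi^3\Big(\frac{\chi\cos\beta\theta}{4}\Big)^{1/(\beta-1)},\qquad q=\big\lceil\sqrt{\ln2\kappa}\,\big\rceil .$$
Choose a positive integer $a$, depending only on $\theta$, such that $2^{at}\ge160t^2e^t\chi^{-t-3}$ for all $t\ge1$. Put $\Lambda=2^{aq}$.

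**Theorem 3.1.** *Let Assumption 1 hold. Consider a run of consecutive steps of total weight between $S$ and $3S$, followed by $m\ge1$ pre-iterations and a cycle. Suppose that the residual norm stays above one half of its value at the start of the run. Suppose further that the steps of the run with weight greater than $\ell_*$ have total weight at most $\eta S$, where*
$$0<\ell_*\le c_0S(m/S)^\gamma. \tag{3.1}$$
*Then the final cycle has weight at least $S/\Lambda$.*

Proof. Let $P$ be the product of the polynomials of the run and let $\hat r$ be its initial residual. The final cycle starts from $r=T^mP(A)\hat r$. Put
$$\mu=m^2/S,\qquad w(\lambda)=\exp\big(-(\mu\lambda)^\beta\big).$$
On $\mathcal W(A)$ we have $|w|\le\exp(-|\mu\lambda|^\beta\cos\beta\theta)$ and $|1-w|\le\min(2,|\mu\lambda|^\beta)\le2\mu|\lambda|$. We claim that
$$|w(\lambda)P(\lambda)|\le e^{-\chi S|\lambda|/4},\qquad\lambda\in\mathcal W(A). \tag{3.2}$$
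If $\ell_*|\lambda|\le\chi^3$, then (2.4) gives
$$\ln|P(\lambda)|\le\big(-(1-\eta)\chi/2+\eta/\chi\big)S|\lambda|\le-\chi S|\lambda|/4 .$$
Otherwise (3.1) gives $|\mu\lambda|^\beta\cos\beta\theta\ge4S|\lambda|/\chi$, while $\ln|P(\lambda)|\le3S|\lambda|/\chi$. This proves (3.2).

Now we write $A^qr=f(A)\,P(A)\hat r+g(A)\,\hat r$, where
$$f=\lambda^q(1-\lambda)^m(1-w)^q,\qquad g=\lambda^q(1-\lambda)^m\big(1-(1-w)^q\big)P .$$
Note that $|1-(1-w)^q|\le2^q|w|$. By (2.2) and (3.2), on $\mathcal W(A)$
$$|f|\le(2\mu|\lambda|^2)^qe^{-\chi m|\lambda|/2}\le\Big(\frac{32q^2}{\chi^2S}\Big)^q,\qquad |g|\le(2|\lambda|)^qe^{-\chi S|\lambda|/4}\le\Big(\frac{8q}{\chi S}\Big)^q .$$
No step increases the residual norm, so $\|P(A)\hat r\|\le\|\hat r\|\le2\|r\|$. The Crouzeix–Palencia theorem yields
$$\|A^qr\|\le2\Big(\frac{160q^2}{\chi^2S}\Big)^q\|r\| .$$
Since $(2\kappa)^{1/q}\le e^q$, the assertion follows from Lemma 2.2. $\square$

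## 4. THE ESTIMATE FOR $\|r_i\|$

**Assumption 2.** For every integer $\nu\ge0$, let any $2^\nu$ consecutive rounds contain one with $m_i\ge2^\nu/(\nu+1)^2$.

The sequence (1.1) has this property, because $\lceil2^\nu/(\nu+1)^2\rceil$ is nondecreasing in $\nu$. It has $m_i=1$ unless $64$ divides $i$, and therefore
$$m_1+\dots+m_i\le i+i\sum_{\nu\ge6}(\nu+1)^{-2}<\tfrac76\,i. \tag{4.1}$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold and let the $k_i\ge1$ be arbitrary. There are $c,C>0$, depending only on $\theta$, and a positive integer $M\le C\kappa\exp(-c\sqrt{\ln\kappa})$ such that*
$$\|r_i\|\le2^{-\lfloor i/M\rfloor}\|r_0\|\qquad\text{for all }i.$$

Proof. Consider a stretch of consecutive rounds during which the residual norm stays above one half of its initial value. It suffices to bound the number of rounds in such a stretch.

Let $Q=2^{a'q}$, where the integer $a'=a'(\theta)\ge2$ is so large that $c_0Q\ge2\cdot2^{\gamma(a+7)q}$ for every $q\geq 1$. Put
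$$d_j=(2\Lambda Q)^j,\qquad v_j=(1+\eta/4)^j,\qquad L_j=v_jd_j,\qquad J=\Big\lfloor\frac{\log_2\kappa}{2(a+a'+1)q}\Big\rfloor .$$
Then $d_J\le\sqrt\kappa$. Since $\log_2(2\kappa)\le2q^2$, we also have $J\le q$.

We prove by induction on $j=0,\dots,J$ that the weights of the steps in any $d_j$ consecutive rounds of the stretch satisfy
$$\sum\min(\ell,L_j)\ge L_j. \tag{4.2}$$
For $j=0$ this holds because every weight is at least 1.

Let (4.2) hold for some $j<J$, and suppose that it fails for $j+1$ on some $d_{j+1}$ rounds. Put $S=\Lambda QL_j$, so that $L_{j+1}=(2+\eta/2)S$. The failure means that the total weight of these rounds is less than $(2+\eta/2)S$. By the induction hypothesis, $\sum\min(\ell,L_j)\ge S$ on each of their two halves. Hence $\sum\max(\ell-L_j,0)<\eta S/2$, and so
$$\sum_{\ell>2L_j}\ell<\eta S. \tag{4.3}$$

Divide the second half into $\Lambda$ groups of $Qd_j$ rounds. The number $Qd_j$ is a power of two not exceeding $\kappa$. By Assumption 2, each group contains a round with at least $m=\lceil Qd_j/(4q^4)\rceil$ pre-iterations. We have
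$$S/m\le4q^4\Lambda v_j\le2^{(a+7)q}.$$
Thus $\ell_*=2L_j=2S/(\Lambda Q)$ satisfies (3.1), by the choice of $Q$.

For each selected round we apply Theorem 3.1 to the run which begins with the first of the $d_{j+1}$ rounds and ends just before the last $m$ pre-iterations of the selected round. This run contains the first half, so its weight lies between $S$ and $3S$. Its heavy steps are controlled by (4.3). We obtain $\Lambda$ different cycles, each of weight at least $S/\Lambda=QL_j>2L_j$. This contradicts (4.3), and (4.2) is proved.

The total weight of the stretch is less than $3\kappa$. By (4.2) it therefore has fewer than
$$d_J+3\kappa/v_J\le\sqrt\kappa+3\kappa(1+\eta/4)^{-J}$$
rounds. Finally, $J\ge c'\sqrt{\ln\kappa}-C'$ with positive constants depending only on $\theta$. $\square$

Remark. If $k_i\le k$ and the sequence (1.1) is used, then by (4.1) at most $(k+\frac76)Mt$ products reduce the residual by the factor $2^{-t}$, for every positive integer $t$. The error satisfies $\|x_i-A^{-1}b\|\le\kappa\|r_i\|$.

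## 5. THE LIMIT OF THE GAIN IN DEPENDENCE ON THE SCHEDULE

Given a schedule, we now construct a system on which it is slow. The matrix has a few widely separated eigenvalues, which we call levels. Each cycle either *opens* a level, by amplifying the corresponding component of the residual, or *closes* it, by almost annihilating that component. The first lemma determines the order in which this happens.

**Lemma 5.1.** *Let $K\ge\Gamma\ge2$, let $J\ge1$ be an integer and let $U$ be a positive even integer. Let $0\le m_i\le K^{J-1}$ for $i=1,\dots,U$, and let $U+\sum m_i\le N$. Then there are $\sigma_0,\dots,\sigma_U\in\{0,\dots,J\}$ with $\sigma_0=\sigma_U=J$ and $|\sigma_i-\sigma_{i-1}|=1$ such that the numbers $j_i=\min(\sigma_{i-1},\sigma_i)$ have the following properties.*

(a) *If $0\le g<i$, then $m_{g+1}+\dots+m_i\le(i-g)K^{j_i}$.*

(b) *If $0\le g<i$ and $j_l<j_i$ for all $g<l<i$, then*
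$$\sum_{g<l\le i}m_l+\Gamma\sum_{g<l<i}K^{j_l}\le10K^{j_i}.$$

(c) $\sum_iK^{j_i}\le4KN(\Gamma+3)^J+8K^{J-1}$.

Proof. Put $m_i^*=\max_{0\le g<i}(m_{g+1}+\dots+m_i)/(i-g)$. At most $N/t$ indices have $m_i^*>t$. This is the one-sided maximal inequality: working from the right, one covers these indices by disjoint blocks on which the mean of $m_l$ exceeds $t$.

Let $\mathcal M_0=\{1,\dots,U\}$. For $j=1,\dots,J-1$ define successively
$$w_j(l)=m_l+\Gamma\sum_{j'<j,\ l\in\mathcal M_{j'}}K^{j'} .$$
Let $i\in\mathcal M_j$ if $m_i^*>K^{j-1}$, or if the interval $\big(\sum_{l<i}w_j(l),\sum_{l\le i}w_j(l)\big]$ contains a multiple of $K^j$. The numbers $t_j=\sum_{j'\le j}K^{j'}|\mathcal M_{j'}|$ satisfy $t_0\le N$ and
$$t_j\le t_{j-1}+KN+(N+\Gamma t_{j-1}).$$
Hence $t_j\le KN(\Gamma+3)^j$.

Let $\pi_l$ be the largest $j$ with $l\in\mathcal M_j$. To the index $l$ we attach the tent function $i\mapsto\pi_l+1-|i-l^*|$, where $l^*\in\{l-1,l\}$ is chosen so that $l^*+\pi_l+1\equiv J\pmod 2$. We add the two end tents $J-i$ and $J-(U-i)$, and define $\sigma_i$ as the maximum of all the tents.

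Every tent is 1-Lipschitz, is at most $J$, and has the parity of $J+i$ at the point $i$. So $\sigma$ has the required form, and $j_i\ge\pi_i\geq0$. If $j_i\le J-2$, then $i\notin\mathcal M_{j_i+1}$, which gives (a). If $j_i=J-1$, then (a) holds by hypothesis.

Since $j_i=\max(\sigma_{i-1},\sigma_i)-1$, each $j_i$ is supplied by one of the tents. A tent supplies any given value at most twice. Thus the tent of $l$ contributes at most $4K^{\pi_l}$ to $\sum K^{j_i}$, and an end tent at most $4K^{J-1}$. This proves (c).

In (b) put $j=j_i$. If $g=i-1$, then (b) follows from (a). Otherwise $j\geq1$, and no $l$ with $g<l<i$ belongs to $\mathcal M_j$. Therefore
$$\sum_{g<l<i}(m_l+\Gamma K^{\pi_l})\le K^j.$$
The tents of these indices contribute at most $4K^j$ to $\Gamma\sum_{g<l<i}K^{j_l}$. The remaining tents have their peaks at points $\le g$ or $\ge i-1$. The maximum of those on one side is strictly monotone between $g$ and $i-1$, so it supplies each value below $j$ at most once. Both sides together contribute at most $4\Gamma K^{j-1}\le4K^j$. Finally, $m_i\le K^j$ by (a). $\square$

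**Theorem 5.1.** *For every $k\ge1$ and $\theta\in(0,\pi/2)$ there is a constant $C$ with the following property. Let a schedule with $k_i\le k$ be prescribed, let $N\ge1$, and let $\bar m$ be the largest number of consecutive pre-iterations among its first $N$ products. If*
$$\kappa\ge N\exp\big(C\sqrt{\ln(\bar m+2)}\big), \tag{5.1}$$
*then there is a system satisfying Assumption 1, with real eigenvalues, for which the residual norm after $N$ products exceeds $\|r_0\|/2$.*

Proof. We cut the schedule after $N$ products and complete it, without further pre-iterations, to an even number $U$ of rounds. This adds at most $k+1$ products, which only affects $C$. As the residual norms do not increase, we may assume that $U$ rounds take exactly $N$ products.

*Parameters.* Fix $0<\delta\le1/10$ with $3\delta/(1-3\delta)\le\tan\theta$. Let $R$ be a large constant, depending only on $k$ and $\delta$, to be chosen below. Put
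$$G=e^5,\qquad\Gamma=4(2G^2R^2+k),\qquad J_0=1+\big\lceil\sqrt{\ln(\bar m+2)}\,\big\rceil,\qquad K=R^{4J_0}.$$
Let $J\ge1$ be the least integer with $K^{J-1}\ge\bar m$. Then $J\le J_0$ and $K^{J-1}\le KN$. Take $\sigma_i$ and $j_i$ from Lemma 5.1. By its part (c),
$$L:=N+\Gamma\sum_iK^{j_i}\le13KN(\Gamma+3)^{J+1}.$$
Put $\varepsilon=2/\kappa$. If $C$ is large enough in terms of $R$, then (5.1) implies
$$\varepsilon L\le1/10,\qquad\varepsilon\le K^{-J}/4. \tag{5.2}$$
Finally, put $\lambda_j=K^{-j}/4$ for $0\le j<J$, $\lambda_J=\varepsilon$, and $\varrho_j=R^{J-j}$.

*The matrix.* For $j<J$, level $j$ consists of two copies $X_j,Y_j$ of $\mathbb R^{N+k+1}$, with basis $e_0,e_1,\dots$. Let $Ze_0=0$ and $Ze_l=e_{l-1}$, and put $E=I-\delta Z$. Level $J$ is $Y_J=\mathbb Re_0$, and there $E=1$. On level $j$ we put $A=\lambda_jE$.

A vector $u$ has components $u_j=(\xi_j,\psi_j)\in X_j\oplus Y_j$. We write $u\cdot u'$ and $|u|$ for the coordinate scalar product and norm, and $f_j$ for the vector $e_0$ of $Y_j$. The scalar product used by GMRES is
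$$\langle u,u'\rangle=\sum_{j\le J}\lambda_j^{-1}u_j\cdot u_j'+\delta\sum_{j<J}\lambda_j^{-1}\big(\xi_{j,0}\psi'_{j+1,0}+\psi_{j+1,0}\xi'_{j,0}\big).$$
The number $\|u\|^2$ lies between $1-\delta$ and $1+\delta$ times $\sum\lambda_j^{-1}|u_j|^2$. Passing to an orthonormal basis turns this scalar product into the Euclidean one. We have
$$\langle Au,u'\rangle=\sum_{j\le J}Eu_j\cdot u'_j+\delta\sum_{j<J}\Big((E\xi_j)_0\,\psi'_{j+1,0}+\frac{\lambda_{j+1}}{\lambda_j}(E\psi_{j+1})_0\,\xi'_{j,0}\Big). \tag{5.3}$$
Hence $|\langle Au,u'\rangle-u\cdot u'|\le3\delta|u||u'|$, and the same holds for the sesquilinear extensions to complex vectors. Moreover, $\|u\|^2\le1.1|u|^2/\varepsilon$ and $\|Au\|^2\le1.1^3|u|^2/4$. So Assumption 1 holds.

We shall use the elementary bounds
$$|(I-yE)^{-1}|\le e^{2y}\quad(0\le y\le\tfrac14),\qquad|(I-yE)^{-1}|\le2/y\quad(y\ge3), \tag{5.4}$$
and the identity $(I-yE)^{-1}e_0=e_0/(1-y)$.

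*The backward induction.* Level $j$ is called *open* after round $i$ if $\sigma_i\le j$, and *closed* otherwise. Thus cycle $i$ either closes or opens the level $j=j_i$. Its polynomial will be
$$p_i(z)=(1-z/\lambda_j)^{k_i}\quad\text{(closing)},\qquad p_i(z)=(1-\tau_iz/\lambda_j)(1-z/\lambda_j)^{k_i-1}\quad\text{(opening)},$$
where $R^2/(2G^2)\le\tau_i\le2G^2R^2$. Its weight is then at most $\Gamma K^j$, and the total weight of all steps is at most $L$.

We start from $r_U=f_J$. Given $r_i$, we construct $s_i$ such that
$$p_i(A)s_i=r_i,\qquad\langle AF^ls_i,r_i\rangle=0\quad(0\le l<k_i),\qquad\text{where }F=I-A/\lambda_j. \tag{5.5}$$
These conditions say that $k_i$ GMRES steps transform $s_i$ into $r_i$. We then put $r_{i-1}=T^{-m_i}s_i$. We shall also ensure that
$$|(s_i)_j-\varrho_jf_j|\le C_1\varrho_{j+1}\quad\text{(closing)},\qquad|(s_i)_j|\le C_2\varrho_{j+1}/R\quad\text{(opening)}, \tag{5.6}$$
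with constants $C_1,C_2$ depending only on $k$ and $\delta$.

Suppose that this has been done for all cycles after the $i$th, where $0\le i\le U$. We first show that for every level $j$
$$|(r_i)_j-t_jf_j|\le GC_1\varrho_j/R\ \text{ for some }t_j\in[\varrho_j,G\varrho_j]\qquad\text{if $j$ is open}, \tag{5.7}$$
$$|(r_i)_j|\le2C_2\varrho_{j+1}/R\qquad\text{if $j$ is closed}. \tag{5.8}$$

For $j=J$, (5.2) and (5.4) give $(r_i)_J=t_Jf_J$ with $1\le t_J\le e^{1/5}$.

Let $j<J$ be open, and let $i'$ be the next cycle closing it. The steps between $r_i$ and $s_{i'}$ are pre-iterations and cycles of levels less than $j$. By Lemma 5.1(b), their total weight is at most $10K^j$. Undoing them multiplies norms on level $j$ by at most $\exp(20K^j\lambda_j)=G$, and multiplies $f_j$ by a number in $[1,G]$. So (5.7) follows from (5.6).

Let $j$ be closed. If it is never opened again, then $(r_i)_j=0$. Otherwise let $i'$ be its next opening. The cycles in between have levels greater than $j$, and undoing each of them multiplies norms on level $j$ by at most $2/K$. By Lemma 5.1(a), undoing the pre-iterations costs at most the factor $e^{(i'-i)/2}$. The total factor is at most $e^{1/2}(2e^{1/2}/K)^{i'-i-1}\le2$, which proves (5.8).

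Now let $i\ge1$, $j=j_i$, $r=r_i$ and $\varrho=\varrho_{j+1}\ge1$. We write $u_<$ and $u_>$ for the parts of $u$ on the levels less than $j$ and greater than $j$. The constants in $O(\cdot)$ depend only on $k$ and $\delta$. The symbol $o(\cdot)$ refers to $R\to\infty$ with $k,\delta,C_1,C_2$ fixed, uniformly in everything else.

All levels greater than $j$ are open. By (5.7) and (5.8),
$$r_>=t_{j+1}f_{j+1}+o(\varrho),\qquad|r|=O(R^J).$$
If $|u|=O(\varrho)$ and $|u_<|=O(R^J/K)$, then
$$\langle Au,r\rangle=\langle Au_>,r_>\rangle+\langle Au_j,r_j+r_>\rangle+o(\varrho^2). \tag{5.9}$$
Here $r_j$ denotes the level $j$ part of $r$. Indeed, by (5.3) each omitted term contains either $u_<$ or a ratio of eigenvalues not exceeding $1/K$. Their sum is therefore $O(R^{2J}/K)$.

On level $j$ we have $F=\delta Z$. Let $F^-$ equal $\delta^{-1}Z^T$ on level $j$ and $F^{-1}$ on the other levels. Its norm is $O(1)$, and it is at most $2/K$ on the levels less than $j$. We have $FF^-u=u$ as long as the last coordinates of $u$ vanish. This will always be the case, since $Z^T$ is applied at most $N$ times, all inverses are upper triangular, and newly added vectors use only coordinates below $k$.

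*A closing cycle.* Here $|r_j|\le2C_2\varrho/R$. Put
$$s_i=(F^-)^{k_i}r+\varrho_jf_j+\zeta,\qquad\zeta=\sum_{l<k_i}\zeta_le_l\in X_j .$$
Then $p_i(A)s_i=r$. With $g_l=\langle Ae_l,r\rangle$ for $e_l\in X_j$, the orthogonality conditions in (5.5) form the triangular system
$$\delta^l\sum_{l'\ge l}g_{l'-l}\zeta_{l'}=-\big\langle A(F^-)^{k_i-l}r+\varrho_jAF^lf_j,\ r\big\rangle,\qquad0\le l<k_i .$$
By (5.3), $g_0=\delta t_{j+1}+o(\varrho)$ and $g_l=O(\varrho)$. The first term on the right is $O(\varrho^2)$ by (5.9). The second occurs only for $l=0$, and by (5.3) it is at most $2C_2\varrho^2+o(\varrho^2)$ in modulus. So the system has a solution with $|\zeta|=O((1+C_2)\varrho)$. This gives the first bound in (5.6) with $C_1=O(1+C_2)$.

*An opening cycle.* Here $r_j=t_jf_j+o(R\varrho)$, where $R\varrho\le t_j\le GR\varrho$. For $\tau\in[R^2/(2G^2),2G^2R^2]$ put
$$v=(I-\tau A/\lambda_j)^{-1}r.$$
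By (5.4), and since $\tau/K=o(1)$,
$$v_>=t_{j+1}f_{j+1}+o(\varrho),\qquad v_j=\frac{t_j}{1-\tau}f_j+o(\varrho/R),\qquad|v_<|=O(R^J/K).$$
Hence (5.9) gives
$$\langle Av,r\rangle=t_{j+1}^2-t_j^2/\tau+o(\varrho^2).$$
We have $R^2/G^2\le t_j^2/t_{j+1}^2\le G^2R^2$. So this continuous function of $\tau$ has opposite signs at the ends of the interval. Let $\tau_i$ be one of its zeros and, with the corresponding $v$, put
$$s_i=(F^-)^{k_i-1}v+\zeta,\qquad\zeta=\sum_{l<k_i-1}\zeta_le_l\in Y_j .$$
Then $F^{k_i-1}s_i=v$. Thus $p_i(A)s_i=r$, and the condition with $l=k_i-1$ in (5.5) holds.

The remaining conditions again form a triangular system, now with $g_l=\langle Ae_l,r\rangle$ for $e_l\in Y_j$. We have $g_0=t_j+o(R\varrho)$ and $g_l=O(R\varrho)$. The right-hand sides $-\langle A(F^-)^{k_i-1-l}v,r\rangle$ are $O(\varrho^2)$ by (5.9), because $|v_j|=O(\varrho/R)$. Therefore $|\zeta|=O(\varrho/R)$. This gives the second bound in (5.6), with a constant $C_2$ which does not depend on $C_1$.

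We can thus fix first $C_2$, then $C_1$, and finally $R$. This completes the induction.

*Conclusion.* Take $x_0=0$ and $b=r_0$. At the start all levels $j<J$ are closed, so $|(r_0)_j|\le\varrho_{j+1}$ by (5.8). Using (5.2), we get
$$\|r_0\|^2\le1.1\big(e^{2/5}/\varepsilon+8K^{J-1}\big)<3/\varepsilon ,$$
whereas $\|r_U\|^2=1/\varepsilon$. $\square$

We can now collect the results. For a prescribed schedule, let $W(\kappa)$ be the least number of products after which the residual norm is at most $\|r_0\|/2$ for all systems satisfying Assumption 1, of any order.

**Theorem 5.2.** *Let $k\geq1$ and $\theta\in(0,\pi/2)$ be fixed. There are $c,C>0$ such that the following holds for all $\kappa\ge2$ and all prescribed schedules with $k_i\le k$.*

(i) *If $m_i\le\bar m$ for all $i$, then $\kappa\exp\big(-C\sqrt{\ln(\bar m+2)}\big)\le W(\kappa)\le\lceil3\kappa\rceil$.*

(ii) *If the $m_i$ are given by (1.1), then $W(\kappa)\le C\kappa\exp(-c\sqrt{\ln\kappa})$.*

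(iii) *In every case, $W(\kappa)\ge\kappa\exp(-C\sqrt{\ln\kappa})$.*

Proof. Part (i) follows from Theorem 5.1 and Lemma 2.1. Part (ii) follows from Theorem 4.1 and (4.1). For (iii), apply Theorem 5.1 with $\bar m\le N\le\kappa$ and enlarge $C$. $\square$

## 6. CONCLUDING REMARKS

Let $A_0$ be any real matrix whose symmetric part $H_0$ is positive definite and whose numerical range lies in the sector $|\arg z|\le\theta$. The factorization preceding (2.1) shows that $A=\omega A_0$ with $\omega=\chi^2/\|H_0\|$ satisfies Assumption 1 with $\kappa=\operatorname{cond}(H_0)/\chi^2$. The factor $\omega$ damps the pre-iterations and does not change the GMRES cycles.

For example, take a conforming finite element discretization of a fixed coercive convection-diffusion problem on quasi-uniform meshes of width $\Delta$. Then $\theta$ is independent of $\Delta$, and $\kappa=O(\Delta^{-2})$. With bounded restart length, the schedule (1.1) needs $O\big(\Delta^{-2}\exp(-c\sqrt{\ln(1/\Delta)})\big)$ products for each halving of the residual. The lower estimates concern the whole class of Assumption 1 and are not asserted for these particular matrices.

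Our constants $c$ and $C$ are far apart, and $c$ is small. Theorem 5.2 describes the behaviour for $\kappa\to\infty$. We make no claim about computing times for moderate $\kappa$ or about rounding errors.

Finally, the matrix in Theorem 5.1 is built from the schedule. The theorem therefore does not cover rules which choose $m_i$ from the computed residuals, nor the expected cost of a random schedule on a fixed matrix. We do not know whether these can gain a power of $\kappa$ on the whole nonnormal class.
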